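# Fine-Tuning in Linear MDPs: Optimal Horizon Dependence and the Cost of Learning to Explore

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that holds logged data and can also interact with its environment wants an $\epsilon$-optimal policy from as few new episodes as possible. For linear MDPs, Wagenmaker and Pacchiano bounded this number by a coverage term, evaluated at a threshold $\tilde O(dH^5)$, plus a term of order $\epsilon^{-8/5}$. Their bound depends on an explorability constant $\lambda^\star_{\min}$, and their algorithm takes exponential time.

Under the same assumptions, we replace $\epsilon^{-8/5}$ by a polylogarithm and lower the threshold to $\tilde O(dH^4)$. When the logged trajectories are independent, our algorithm runs in polynomial time. These results follow from a sharper bound in terms of a variance-weighted Gaussian width. We also show that the threshold $dH^4$ is optimal and that our linear dependence on $1/\lambda^\star_{\min}$ is necessary.

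## 1 Introduction

Logged data rarely covers everything a learner needs, and interaction is expensive. It is therefore natural to spend interaction only on what the log leaves undetermined. Wagenmaker and Pacchiano (2023), henceforth WP, formalized this problem as FineTuneRL.

For a $d$-dimensional linear MDP with horizon $H$, they defined $T^h_{\rm o2o}(\epsilon;\beta)$, the number of ideally chosen episodes needed to bring the coverage at step $h$ to a threshold $\beta$. Their main theorem says that the algorithm FTPedel finds an $\epsilon$-optimal policy, with probability $1-\delta$, in
$$O(\log\tfrac1\epsilon)\sum_{h=1}^H T^h_{\rm o2o}(\epsilon;\beta)+\frac{\mathrm{poly}(d,H,1/\lambda^\star_{\min},\iota,\log\frac1\delta)}{\epsilon^{8/5}},\qquad \beta=O\big(dH^5\iota+H^4\log\tfrac1\delta\big)\tag{1}$$
episodes, where $\iota$ is a logarithmic factor. Their lower bound has $\beta\asymp dH$. They asked whether the $\epsilon^{-8/5}$ term, the exponential running time and the dependence on $\lambda^\star_{\min}$ can be removed.

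### 1.1 Summary of Contributions

1. **No power of $1/\epsilon$ in the additive term.** We reduce it to $\mathrm{poly}(d,H,\iota,\log\frac1\delta)/\lambda^\star_{\min}$ (Theorem 2).
2. **The optimal threshold.** We obtain (1) with $\beta=O(dH^4\iota+H^3\log\frac1\delta)$ (Corollary 4), and show that order $dH^4$ is necessary (Theorem 1).
3. **Polynomial time.** For independent logged trajectories, these guarantees hold in polynomial time, up to a logarithm. The leading term is then at most the minimax rate $\tilde O(d^2H^3/\epsilon^2)$, compared with $\tilde O(d^2H^6/\epsilon^2)$ for FTPedel.
4. **Explorability is necessary.** No algorithm satisfies (1) with the polynomial dependence on $1/\lambda^\star_{\min}$ deleted, and our exponent of $1/\lambda^\star_{\min}$ is optimal (Theorem 5).

For adaptively collected logs, the improvements in items 1 and 2 hold, but our algorithm still takes exponential time.

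Sections 2 and 3 give background. Sections 4 and 5 state the results, and Section 6 defines the algorithm. Proofs are in the appendices.

## 2 Related Work

**Online RL.** For linear MDPs (Jin et al., 2020), He et al. (2023) attain the minimax rate, using the variance weighting of Zhou et al. (2021). The Pedel algorithm (Wagenmaker and Jamieson, 2022) attains a bound that depends on policy gaps. Like Hazan et al. (2019), it explores by using the gradient of a design objective as a reward, and so do we.

In tabular MDPs, Al-Marjani et al. (2023) showed that first-order regret bounds reduce the cost of learning to cover. We use the same principle, through the algorithm Force (Wagenmaker et al., 2022). Kone and Jamieson (2026) give an efficient, asymptotically optimal posterior sampling method for the tabular case.

**Offline RL.** Yin et al. (2022) and Xiong et al. (2023) analyze variance-weighted regression on well-conditioned data. We borrow from them the splitting of the regression error into a main term involving $V^\star$ and a small remainder. Perturbing value iteration with Gaussian noise goes back to Osband et al. (2016) and Zanette et al. (2020).

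**Bridging Online and Offline RL.** After WP, the closest result is that of Tan et al. (2024). For independent offline episodes, they give a polynomial-time algorithm with better worst-case dependence on $H$. It reuses FTPedel's exploration routine, and its bound does not adapt to policy gaps. Li et al. (2023) and Huang et al. (2025) give fixed-budget guarantees based on pessimism, which do not certify their output. Wang et al. (2026) study tabular asymptotics as $\delta\to0$.

Gaussian-width designs were developed for linear bandits by Katz-Samuels et al. (2020) and Maiti et al. (2026). Chandak et al. (2026) combine them with fixed-design offline bandit data, which they split across phases as we do. In an MDP, the set whose width matters and the set of feasible designs are both unknown.

## 3 Preliminaries

**Notation.** $C$ and $c$ are positive universal constants that may change between occurrences. We write $\|x\|_A^2=x^\top Ax$ and $D=dH$. A vector $x\in\mathbb R^D$ has blocks $x_h\in\mathbb R^d$, and $g\sim\mathcal N(0,I_D)$. For an exponent $p\ge2$, a seminorm $N$ and $A\succ0$, the *width* is
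$$W_N(A):=\big(\mathbb E\,N(A^{-1/2}g)^p\big)^{1/p}.$$

**Markov Decision Processes.** Episodes have $H$ steps and start at a fixed state $s_1$. The action set $\mathcal A$ is finite, rewards lie in $[0,1]$, and policies are Markov. We write $V_h^\star,Q_h^\star$ for the optimal value functions, $V_0^\pi$ for the value of $\pi$, and $\Delta_\pi=V_0^\star-V_0^\pi$.

### 3.1 Linear MDPs

There is a known map $\phi$ into the unit ball of $\mathbb R^d$ such that $P_h(\cdot|s,a)=\langle\phi(s,a),\mu_h(\cdot)\rangle$ and the mean reward is $\langle\phi(s,a),\theta_h\rangle$. Both $\||\mu_h|(\mathcal S)\|_2$ and $\|\theta_h\|_2$ are at most $\sqrt d$.

Let $\psi_h(s,a)\in\mathbb R^D$ equal $\phi(s,a)$ in block $h$ and zero elsewhere. Put $\phi_{\pi,h}=\mathbb E_\pi\phi(s_h,a_h)$, so that $V_0^\pi=\langle\phi_\pi,\theta\rangle$. Let $\Lambda_{\pi,h}=\mathbb E_\pi[\phi(s_h,a_h)\phi(s_h,a_h)^\top]$, and let $\Omega_h$ be the set of mixtures of these matrices.

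**Assumption 1.** $\lambda^\star_{\min}:=\min_h\sup_\pi\lambda_{\min}(\Lambda_{\pi,h})>0$.

Throughout, $\Pi$ is any class that contains an $\epsilon$-optimal policy for every linear MDP with features $\phi$. WP's softmax class is one example, and the class of all policies is another. Our algorithm never uses $\Pi$, so its bounds hold for each such class.

### 3.2 Offline Data and FineTuneRL

**Assumption 2.** The log $\mathfrak D_{\rm off}$ is a sequence of $T_{\rm off}$ transitions $(h,s,a,r,s')$. Given the earlier transitions and $(h,s,a)$, the pair $(r,s')$ has the law specified by the MDP.

These are WP's two assumptions, and they allow adaptive logging. The next is needed only for part (b) of Theorem 2.

**Assumption 3.** The log consists of specified independent trajectories. Each satisfies Assumption 2 and contains at most one transition per step.

The trajectories may be partial and may come from different policies. With $\Lambda^h_{\rm off}=\sum\phi\phi^\top$ over the logged step-$h$ transitions, WP's complexity measure is
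$$T^h_{\rm o2o}(\epsilon;\beta)=\inf\Big\{T\ge0:\ \inf_{\Lambda\in\Omega_h}\sup_{\pi\in\Pi}\frac{\|\phi_{\pi,h}\|^2_{(T\Lambda+\Lambda^h_{\rm off})^{-1}}}{(\Delta_\pi\vee\epsilon)^2}\le\frac1\beta\Big\}.$$

## 4 Main Results

We refine this measure in three ways. Samples are weighted by their variance, one exploration strategy serves all steps, and a typical error replaces the worst error in an ellipsoid.

Let $\sigma_h^2(s,a)=1+\mathrm{Var}_{s'\sim P_h(\cdot|s,a)}V^\star_{h+1}(s')\in[1,H^2]$. Let $\Lambda^\sigma_{\rm off}=\sum\psi\psi^\top/\sigma^2$ over the log, and let $\Omega^\sigma$ be the set of mixtures of the matrices $\mathbb E_\pi\sum_h\psi_h\psi_h^\top/\sigma_h^2$.

**Definition 4.1 (Offline-to-Online Width).** With $|\xi|_\Pi:=\sup_{\pi\in\Pi}|\langle\phi_\pi,\xi\rangle|/(\Delta_\pi\vee\epsilon)$, define
$$\mathcal C_p(\epsilon,T):=\inf_{\Lambda\in\Omega^\sigma}W_{|\cdot|_\Pi}\big(I+\Lambda^\sigma_{\rm off}+T\Lambda\big)^2.$$

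**Definition 4.2 (Online Samples for Small Width).** $T_p(\epsilon;\beta):=\inf\{T\ge0:\mathcal C_p(\epsilon,T)\le1/\beta\}$.

We first show how small the threshold in (1) could possibly be.

**Theorem 1.** *Let $d\ge5$, let $H\ge4$ be even, and let $\epsilon\le c$. There is a family of linear MDPs with $\lambda^\star_{\min}\ge1/\mathrm{poly}(d,H)$, and a log satisfying Assumption 3, such that*
$$T^h_{\rm o2o}(\epsilon;c\,dH^4)=0\quad\text{for every }h.$$
*Yet no algorithm returns an $\epsilon$-optimal policy within $c\,d^2H^3/\epsilon^2$ episodes with probability at least $2/3$ on every member.*

### 4.1 Efficient Learning in FineTuneRL

Let $\epsilon,\delta\in(0,1)$, $L=\lceil\log_2\frac1\epsilon\rceil$, and $\iota=\log\big(e+dH(1+T_{\rm off})\log(e/\delta)/(\epsilon\lambda^\star_{\min})\big)$.

**Theorem 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, the algorithm FTWidth returns an $\epsilon$-optimal policy and satisfies the following, where $C_{\rm lot}=\mathrm{poly}(d,H,\iota,\log\frac1\delta)$.*

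*(a) In general mode, it collects at most*
$$CL\cdot T_p(\epsilon;C)+C_{\rm lot}/\lambda^\star_{\min}$$
*episodes, with $p=C(dH\iota+\log\frac1\delta)$.*

*(b) In independent mode, which also requires Assumption 3, it collects at most*
$$C\cdot T_p(\epsilon;CL)+C_{\rm lot}/\lambda^\star_{\min}$$
*episodes, with $p=C\log(e\iota/\delta)$. It runs in time $\mathrm{poly}(d,H,|\mathcal A|,T_{\rm off},1/\epsilon,1/\delta,1/\lambda^\star_{\min})$.*

The algorithm does not need to know $\lambda^\star_{\min}$. Running time counts real arithmetic operations and Gaussian draws. The next result translates $T_p$ into earlier measures.

**Proposition 3.** *(i) $T_p(\epsilon;\beta)\le\sum_hT^h_{\rm o2o}\big(\epsilon;\beta H^3(dH+p)\big)$.*

*(ii) Suppose that at each step $h$, every feature either lies in a fixed subspace of dimension $k$ or satisfies $\|\phi\|^2_{(I+\Lambda_{\rm off}^h)^{-1}}\le\varrho$. Then*
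$$\mathcal C_p(\epsilon,T)\le\frac{C(d+p+\log H)}{\epsilon^2}\Big(\frac{kH^3}{T}+H^4\varrho\Big).$$

Part (i), and part (ii) with $k=d$ and $\varrho=0$, give the following.

**Corollary 4.** *On the event of Theorem 2, general mode collects at most*
$$CL\sum_{h=1}^HT^h_{\rm o2o}(\epsilon;\beta)+\frac{C_{\rm lot}}{\lambda^\star_{\min}},\qquad\beta=C\big(dH^4\iota+H^3\log\tfrac1\delta\big)$$
*episodes. Independent mode satisfies the same bound with $L\beta$ in place of $\beta$. Its leading term is also at most $\tilde O\big(dH^3(d+\log\frac1\delta)/\epsilon^2\big)$, whatever the coverage of the log.*

By Theorem 1, both $dH^4$ and $d^2H^3/\epsilon^2$ are optimal up to logarithms.

**Remark 4.1 (Comparison to Tan et al., 2024).** When the poorly covered features span $k$ dimensions, their online term is $\tilde O(kdH^3\min\{k,H\}/\epsilon^2)$. Once $\varrho\le\epsilon^2/\tilde O(dH^4)$, Theorem 2(b) and Proposition 3(ii) give a leading term $\tilde O(kdH^3/\epsilon^2)$. This is the online rate that they identify as a target.

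## 5 The Cost of Learning to Explore

The measure $T^h_{\rm o2o}$ presumes that the best exploration policy is known. Finding that policy can cost polynomially more than using it.

**Theorem 5.** *Let $d=k^4+2$ for an integer $k\ge2$, and let $\epsilon\le d^{-2}$. There is a family of linear MDPs with $H=2$ such that, for the empty log,*
$$\lambda^\star_{\min}\ge\frac{\epsilon^2}{2d}\qquad\text{and}\qquad\sum_hT^h_{\rm o2o}(\epsilon;\beta)\le\frac{C\beta}{\epsilon^2}\quad\text{for all }\beta>0.$$
*Yet no algorithm returns an $\epsilon$-optimal policy within $c\,d^{5/4}/\epsilon^2$ episodes with probability at least $2/3$ on every member.*

Take $\epsilon=d^{-a}$ for a large constant $a$, and let $d\to\infty$. It follows that, for every $s\in(0,1)$, no algorithm has sample complexity
$$\tilde O(1)\sum_hT^h_{\rm o2o}\big(\epsilon;\tilde O(d\,\mathrm{poly}(H))\big)+\tilde O(\mathrm{poly}(d,H))\big(\epsilon^{-2+s}+(\lambda^\star_{\min})^{-1+s}\big).$$
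So WP's question about $\lambda^\star_{\min}$ has a negative answer, even with unlimited computation.

In the construction, a rare state reveals one reward coordinate per visit. A learner who knows a hidden "key" action collects $d$ visits in $O(d/\epsilon^2)$ episodes. Other keys are typically $k$ times less effective, and learning the right key is as slow as doing without it.

## 6 Algorithm Description

FTWidth first collects enough data that value iteration responds stably to small reward perturbations. The amount needed has only logarithmic dependence on $\epsilon$. It then uses Gaussian perturbations to estimate the width and its gradient, and explores with the gradient as a reward.

We describe one run with budget $\bar T$ and confidence $\delta$. A run aborts if it would exceed its budget or if a step is undefined. The full algorithm performs runs with parameters $(2^i,\delta/2i^2)$ for $i=1,2,\dots$ until one finishes.

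**Parameters.** Let $n=T_{\rm off}+H\bar T$, $\delta_0=\delta/(C(\bar T+L))$, and $b^2=D\log(3n)+\log(2D/\delta_0)$. In general mode, $p=b^2$ and $J=1$. In independent mode, $p=2+\log(L/\delta)$ and $J=L+1$. Set
$$\nu=\frac1{4b^2},\quad\tau=\frac\nu{64p},\quad\rho=\frac\tau{12b},\quad\gamma=\frac\rho{2dH^2},\quad\kappa=Cd^4H^3b^7,\quad c_0=10^{-4},\quad\lambda=(Cb)^C.$$
Since $D,p\le b^2$, the parameters preceding $\lambda$ and their inverses are polynomially bounded in $b$. The constant in $\lambda$ is chosen last, and "since $\lambda$ is large" refers to this choice.

**Collect$(R,y)$.** Run Force (Proposition A.1) on the known reward $R$ for $1,2,4,\dots$ episodes. Halt after the first episode at which the total collected $R$-reward is at least $y$.

**Perturbed value iteration.** For a dataset $\mathfrak D$ with weights $\omega_i$, let $\Lambda=\Lambda(\mathfrak D)=\sum_i\omega_i\psi_i\psi_i^\top$, with diagonal blocks $\Lambda_h$. For $q\in\mathbb R^D$, let $V_{q,h}(s)=\max_a\langle\phi(s,a),q_h\rangle$ and $V_{q,H+1}=0$. Given $\xi\in\mathbb R^D$, define $\hat q=\hat q(\xi)$ backwards by
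$$\hat q_h=\xi_h+\Lambda_h^{-1}\sum_{i:h_i=h}\omega_i\phi_i\big(r_i+V_{\hat q,h+1}(s_i')\big),\qquad\hat V(\xi):=V_{\hat q,1}(s_1).$$
For $t>0$ and $\xi\ne0$, let $\hat N_t(\xi)$ be the first of the numbers $a_j=(1+\tau)^j\|\xi\|_2/\gamma$, $j\ge0$, for which $x=\xi/a_j$ satisfies
$$\max\{\hat V(x),\hat V(-x)\}\le\hat V(0)+t.\tag{2}$$

**Design$(\hat N,A)$.** Repeat the following steps.

1. Draw $\lceil C3^p(D+p)^2/(\nu^2\delta_0)\rceil$ standard Gaussians $g_j$, and put $f_j=\hat N(A^{-1/2}g_j)^p$. Compute
$$\hat W=(\mathrm{mean}_j\,f_j)^{1/p},\qquad\hat M=\frac1p\Big(\frac{\sum_jf_jg_jg_j^\top}{\sum_jf_j}-I\Big).$$
2. If $\hat W\le2c_0$, return $A$.
3. Put $G=A^{-1/2}(\hat M+2\nu I)A^{-1/2}$. Call Collect$(R,\kappa)$ with $R_h=\frac\lambda2\omega_h\psi_h^\top G\psi_h$, and add the weighted covariance of the new episodes to $A$.

**Algorithm 1 (one run of FTWidth).**

1. *Warm-up.* Start with $\mathfrak D_0=\emptyset$. While there are a step $h$ and a unit vector $u$ with $\sum\langle\phi,u\rangle^2<12H^2\lambda$ over the step-$h$ data in $\mathfrak D_0$, call Collect with reward $\langle\phi,u\rangle^2$ at step $h$ and threshold $12H^2\lambda+1$. Add its episodes to $\mathfrak D_0$.
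2. *Weights.* Give $\mathfrak D_0$ constant weights $H^{-2}$ and compute $\bar V=V_{\hat q(0)}$. Let $\hat m_1,\hat m_2$ be the least-squares predictors of $\bar V(s')$ and $\bar V(s')^2$ on $\mathfrak D_0$. All other data receives weights $\omega=1/\hat\sigma^2$, where $\hat\sigma^2=1+(\hat m_2-\hat m_1^2)_+$.
3. *Folds.* In general mode, set $\mathfrak F_0=\dots=\mathfrak F_L=\mathfrak D_{\rm off}$. In independent mode, assign each logged trajectory to one of these folds uniformly at random.
4. For $\ell=1,\dots,L$:
   - Call Design$(\hat N_{2^{-\ell}},\ \lambda I+\Lambda(\mathfrak F_0))$, computing $\hat N$ from $\mathfrak D_{\ell-1}$.
   - *Replay.* For each episode of the warm-up and of this call, play the same policy in one fresh episode.
   - Let $\mathfrak D_\ell$ consist of $\mathfrak F_\ell$ and the replayed episodes.
5. Return the greedy policy of $\hat q(0)$, computed from $\mathfrak D_L$.

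## 7 Conclusion

In terms of WP's measure, the correct threshold is $\tilde\Theta(dH^4)$. The worst-case cost of learning to explore is linear in $1/\lambda^\star_{\min}$, with no power of $1/\epsilon$.

**Improving FTWidth.** The polynomial $C_{\rm lot}$ has high degree, and we have not optimized it. It remains open to obtain the same guarantee in polynomial time for adaptive logs, or in time polynomial in $\log(1/\delta)$ for independent ones.

**Learning without explorability.** Theorem 5 forces a loss of order $d^{1/4}$ in any bound free of $\lambda^\star_{\min}$. We do not know the correct exponent.

## A Technical Results

**Proposition A.1 (Wagenmaker et al., 2022; computationally efficient variant of Force).** *Consider a linear MDP with known, possibly nonlinear rewards $R_h(s,a)\in[0,1]$ and optimal value $v$. Given $K$ and $\delta'$, Force plays $K$ Markov policies in polynomial time. With probability at least $1-\delta'$, their values sum to at least $vK-\sqrt{\Xi vK}-\Xi$, where $\Xi=Cd^4H^3\log^{7/2}(2dHK/\delta')$.*

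**Lemma A.2.** *Let $X_i$ be a finite adapted sequence of $D\times D$ matrices with $0\preceq X_i\preceq RI$. Put $X=\sum X_i$ and $\bar X=\sum\mathbb E_{i-1}X_i$. For $t\in(0,1]$ and $x>0$, with probability at least $1-2De^{-x}$,*
$$\pm(X-\bar X)\preceq t\bar X+(Rx/t)I.$$

*Proof.* Rescale to $R=1$ and let $s=\pm t$. Convexity gives $\log\mathbb E_{i-1}e^{sX_i}\preceq(e^s-1)\mathbb E_{i-1}X_i$. Lieb's concavity theorem, applied as in Tropp (2011), gives $\mathbb E\,\mathrm{tr}\exp(sX-(e^s-1)\bar X)\le D$. Apply Markov's inequality and $e^s-1\le s+s^2$. ∎

Padding with zeros covers bounded stopping times. If $X$ and $X'$ are two such sums with $R=1$ and the same $\bar X$, then $t=1/2$ gives, with probability at least $1-2\delta_0$,
$$X\succeq\bar X/2-2b^2I,\qquad X'\succeq X/3-3b^2I.\tag{3}$$

**Lemma A.3.** *Let $N$ be a seminorm and $p\ge2$.*

1. *The moment $\mathbb EN(\xi)^p$ of a centered Gaussian $\xi$ is monotone in its covariance.*
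2. *$N(u)\le2W_N(A)\|u\|_A/\sqrt p$ for all $u$.*
3. *$(\mathbb E\|g\|_2^p)^{1/p}\le\sqrt{D+p}$ and $\mathbb EN(g)^{2p}\le3^p(\mathbb EN(g)^p)^2$.*

*Proof.* Part 1 is Jensen's inequality. For part 2, choose $x$ with $\langle x,u\rangle=N(u)$ and $|\langle x,\cdot\rangle|\le N$. Then $W_N(A)\ge\|x\|_{A^{-1}}\|g_1\|_{L^p}\ge\|x\|_{A^{-1}}\sqrt p/2$, and Cauchy–Schwarz applies. Part 3 is the standard chi moment bound, together with the Gaussian Kahane–Khintchine inequality with constant $\sqrt{(2p-1)/(p-1)}$. ∎

For a weighted dataset and $f=(f_h)_h$, define
$$\eta=\Lambda^{-1}\sum_i\omega_i\psi_i\big(r_i+V^\star_{h_i+1}(s_i')-Q^\star_{h_i}(s_i,a_i)\big),$$
$$\zeta[f]=\Lambda^{-1}\sum_i\omega_i\psi_i\big(f_{h_i+1}(s_i')-P_{h_i}f_{h_i+1}(s_i,a_i)\big).$$

**Lemma A.4.** *Consider at most $n$ transitions that satisfy Assumption 2 in some filtration, with a weight function $\omega\le\min\{1,2/\sigma^2\}$ fixed in advance. Let $\{f_u:u\in\mathbb R^D,\|u\|_2\le1\}$ be a fixed family, bounded by $1$ and $1$-Lipschitz in $u$ in supremum norm. With probability at least $1-2\delta_0$, if $\Lambda\succeq\lambda I$ then*
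$$\|\eta\|_\Lambda\le12b\qquad\text{and}\qquad\sup_u\|\zeta[f_u]\|_\Lambda\le12b.$$

*Proof.* Let $y_i$ be martingale differences with conditional variance at most $1$ and $|y_i|\le M$, where $M\ge1$. Put $S=\sum_i\sqrt{\omega_i}\psi_iy_i$. For $\|v\|_2\le1/M$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\mathbb E\exp(v^\top S-\|v\|_\Lambda^2)\le1$.

Take a $1/(Mn)$-net of this ball with at most $(3n)^D$ points, and let $B^2\ge D\log(3n)+\log(1/\delta')$. With probability at least $1-\delta'$, every $v$ in the ball satisfies
$$v^\top S\le1+(\|v\|_\Lambda+1)^2+B^2.$$
If $\Lambda\succeq M^2B^2I$, we may take $v=B\Lambda^{-1}S/\|S\|_{\Lambda^{-1}}$, which gives $\|S\|_{\Lambda^{-1}}\le6B$.

The residuals defining $\eta$ have conditional variance at most $5\sigma^2/4$. Multiply them by $\sqrt{\omega_i}/2$ and take $M=H$, $B=b$. This gives the first claim.

For the second, take $M=2$, $B=\sqrt2\,b$, and a union bound over a $1/n$-net of $u$. Moving to the nearest net point changes each residual by at most $2/n$, and so changes $\|\zeta\|_\Lambda$ by at most $2$. ∎

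## B Proof of Upper Bound

Let $q^\star$ satisfy $Q_h^\star=\langle\phi,q_h^\star\rangle$, with $q_h^\star=\theta_h+\int V^\star_{h+1}d\mu_h$. Define
$$|\xi|_t:=\sup_{\text{all }\pi}\frac{|\langle\phi_\pi,\xi\rangle|}{\Delta_\pi+t},\qquad\text{so that}\quad|\xi|_t\le2|\xi|_{2t}.$$
Call a dataset *regular* if $\Lambda\succeq\lambda I$ and the conclusions of Lemma A.4 hold for $f_u=(V_{q^\star+\rho u}-V^\star)/\rho$. Call it *$t$-accurate* if, in addition, $|\eta|_t\le1/16$ and $|u|_t\le\|u\|_\Lambda/16$ for all $u$.

### B.1 Perturbed Value Iteration

**Lemma B.1.** *On a regular dataset, every $\xi$ with $\|\xi\|_2\le\gamma$ satisfies $\|\hat q(\xi)-q^\star\|_2\le\rho$ and*
$$\hat V(\xi)=\sup_\pi\langle\phi_\pi,\theta+\xi+\eta+\zeta_\xi\rangle\quad\text{for some }\zeta_\xi\text{ with }\|\zeta_\xi\|_\Lambda\le\tau.$$
*The greedy policy attains the supremum.*

*Proof.* Put $\zeta_\xi=\zeta[V_{\hat q}-V^\star]$ and $e=\xi+\eta+\zeta_\xi$. By linearity of the MDP,
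$$\hat q_h=\theta_h+e_h+\int V_{\hat q,h+1}\,d\mu_h.$$
This is the Bellman optimality equation for reward vector $\theta+e$ under the true transitions. It remains to prove the norm bounds.

We show $\|e_h\|_2\le2\gamma$ by backward induction. Suppose this holds at all steps $j>h$. At those steps $\|V_{\hat q,j}-V_j^\star\|_\infty\le2\gamma(H-j+1)$, and hence $\|\hat q_j-q_j^\star\|_2\le2\gamma H\sqrt d$.

The vector $q'$ that agrees with $\hat q$ after step $h$ and with $q^\star$ elsewhere is therefore within $\rho$ of $q^\star$. Block $h$ of $\zeta_\xi$ equals block $h$ of $\zeta[V_{q'}-V^\star]$, whose $\Lambda$-norm is at most $12b\rho=\tau$. Thus $\|e_h\|_2\le\gamma+(12b+\tau)/\sqrt\lambda\le2\gamma$, since $\lambda$ is large.

At the end of the induction $\|\hat q-q^\star\|_2\le\rho$, so $\|\zeta_\xi\|_\Lambda\le\tau$. ∎

**Lemma B.2.** *For a $2t$-accurate dataset there is a norm $N$ such that*
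$$e^{-4\tau}N\le\hat N_t\le e^{4\tau}N,\qquad\tfrac12|\xi|_t\le N(\xi)\le2|\xi|_t+\|\xi\|_2/\gamma.$$

*Proof.* We have $|\eta|_t\le1/8$, and $|\zeta_x|_t\le\tau/8$ whenever $\|x\|_2\le\gamma$. Lemma B.1 then gives $|\hat V(0)-V_0^\star|\le t/4$. Hence
$$c_\pi:=\hat V(0)+t-\langle\phi_\pi,\theta+\eta\rangle$$
is within a factor $2$ of $\Delta_\pi+t$. Define
$$N(\xi)=\max\Big\{\frac{\|\xi\|_2}\gamma,\ \sup_\pi\frac{|\langle\phi_\pi,\xi\rangle|}{c_\pi}\Big\}.$$
This norm satisfies the second claim.

By Lemma B.1, test (2) says that $\langle\phi_\pi,\pm x+\zeta_{\pm x}\rangle\le c_\pi$ for all $\pi$ and both signs. Also $|\langle\phi_\pi,\zeta_{\pm x}\rangle|\le\tau c_\pi$. So the test passes if $N(x)\le1-\tau$, and passing implies $N(x)\le1+\tau$.

It follows that $N\le(1+\tau)\hat N_t$. Conversely, either $\hat N_t=a_0\le N$, or the preceding test failed and $\hat N_t\le\frac{1+\tau}{1-\tau}N$. ∎

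**Lemma B.3.** $|\xi|_\epsilon\le4\max\{|\xi|_\Pi,\|\xi\|_2\}$.

*Proof.* By homogeneity, suppose the maximum is $1$. The reward vectors $(\theta_h\pm\xi_h+\mu_h(\mathcal S))/3$ define a valid linear MDP, so $\Pi$ contains an $\epsilon$-optimal policy $\pi'$ for it. For every $\pi$,
$$\pm\langle\phi_\pi,\xi\rangle-\Delta_\pi\le\pm\langle\phi_{\pi'},\xi\rangle-\Delta_{\pi'}+3\epsilon\le4\epsilon.\qquad∎$$

### B.2 The Width Controls the Regression Error

**Lemma B.4.** *In the setting of Lemma A.4, fix a seminorm $N$. Suppose that either $p=b^2$ or the dataset consists of independent trajectories. With probability at least $1-3\delta_0-e^{-p}$, if $\Lambda\succeq\lambda I$ then $N(\eta)\le24W_N(\Lambda)$.*

*Proof.* If $p=b^2$, combine Lemmas A.3(2) and A.4.

Otherwise write $\Lambda\eta=S=\sum_iY_i$, with one term per trajectory, and put $\bar\Lambda=\mathbb E\Lambda$. The $Y_i$ are independent and centered, and $\|Y_i\|_2^2\le H^3$. Orthogonality of martingale differences gives $\sum_i\mathbb EY_iY_i^\top\preceq4\bar\Lambda$.

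Apply Lemma A.2 with $t=1/(100b)$ and $x=b^2$. On its event, if $\Lambda\succeq\lambda I$, then the eigenvalues of $\Lambda^{1/2}\bar\Lambda^{-1}\Lambda^{1/2}$ lie in $[1-3t,1+3t]$, since $\lambda$ is large. We may therefore assume that the deterministic matrix $\bar\Lambda$ satisfies $\bar\Lambda\succeq\lambda I/2$. Together with Lemma A.4, we also get
$$\|\eta-\bar\Lambda^{-1}S\|_\Lambda\le3t\cdot12b\le1.\tag{4}$$

Let $Z=\|\bar\Lambda^{-1/2}\sum_iY_iY_i^\top\bar\Lambda^{-1/2}\|_{\rm op}$. Apply Lemma A.2 with $t=1$ and $R=2H^3/\lambda$, and integrate the tail. This gives $\|Z\|_{L^{p/2}}\le8+R(\log2D+p)\le9$.

Let $\chi_i$ be independent standard normal scalars. By Gaussian symmetrization, and then Lemma A.3(1) conditionally on the $Y_i$,
$$\|N(\bar\Lambda^{-1}S)\|_{L^p}\le\sqrt{2\pi}\,\Big\|N\Big(\bar\Lambda^{-1}\sum_i\chi_iY_i\Big)\Big\|_{L^p}\le3\sqrt{2\pi}\,W_N(\bar\Lambda).$$
By Markov's inequality, except with probability $e^{-p}$,
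$$N(\bar\Lambda^{-1}S)\le3e\sqrt{2\pi}\,W_N(\bar\Lambda)\le21W_N(\Lambda).$$
Finally, bound the remainder in (4) using Lemma A.3(2). ∎

### B.3 Completing the Proof

*Proof of Theorem 2.* We first analyze one run, up to its end or its abort, using Lemmas C.1 and C.4 below.

**Warm-up.** Every warm-up reward has optimal value at least $\lambda^\star_{\min}$. Let $\Sigma$ be the unweighted covariance of $\mathfrak D_0$. A completed call at least doubles the quadratic form of $I+\Sigma$ in one direction, so it at least doubles $\det(I+\Sigma)$. This determinant is at most $(1+\bar T)^D$, so there are at most $3b^2$ calls. By Lemma C.1, the warm-up uses at most
$$T_0:=Cb^2H^2\lambda/\lambda^\star_{\min}$$
episodes.

By Lemma A.4, $\mathfrak D_0$ is regular. It is $1$-accurate because $|u|_1\le\sqrt H\|u\|_2\le\sqrt{H/\lambda}\,\|u\|_\Lambda$ and $\lambda$ is large.

**Weights.** Lemma B.1 gives $\|\bar V-V^\star\|_\infty\le\rho$. The conditional variances of $\bar V$ and $V^\star$ thus differ by at most $\rho(H+\rho)\le1/4$.

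Apply Lemma A.4 to the families $(V_{q^\star+u}/2H)^j$ for $j=1,2$. It gives $\|\hat m_j-P\bar V^j\|_\infty\le12b(2H)^j/\sqrt\lambda$. Since $\lambda$ is large, $|\hat\sigma^2-\sigma^2|\le1/2$, and so
$$1/(2\sigma^2)\le\omega\le\min\{1,2/\sigma^2\}.$$

**Conditioning.** The warm-up does not read the log. Conditionally on the warm-up, the weights are fixed. Lemma A.4 then applies to each $\mathfrak D_\ell$, in the filtration that reveals the fold assignment, then the log, then the later episodes.

In independent mode, $\mathfrak F_\ell$ is not read before replay $\ell$. Conditionally on the assignment and on everything read so far, $\mathfrak D_\ell$ therefore consists of independent trajectories. So Lemma B.4 applies in both modes.

**Cost of a phase.** Suppose that $\mathfrak D_{\ell-1}$ is $2t$-accurate, where $t=2^{-\ell}\ge\epsilon/2$. Let $N$ be the norm from Lemma B.2. Lemma B.3 gives
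$$N(\xi)\le16|\xi|_\Pi+17\|\xi\|_2/\gamma.$$
Let $\beta=CJ$ and $T=T_p(\epsilon;\beta)+1$. Choose $\Lambda\in\Omega^\sigma$ with $W_{|\cdot|_\Pi}(I+\Lambda^\sigma_{\rm off}+T\Lambda)^2\le2/\beta$. Let $\Lambda'\succeq\Lambda/2$ be the $\omega$-weighted covariance of the same mixture of policies.

Apply (3) to the random fold assignment, conditionally on the log. This gives
$$\Lambda(\mathfrak F_0)\succeq\frac{\Lambda^\sigma_{\rm off}}{4J}-2b^2I,\qquad\Lambda(\mathfrak F_\ell)\succeq\frac{\Lambda(\mathfrak F_0)}3-3b^2I.$$
Both inequalities are trivial in general mode. With $A_0=\lambda I+\Lambda(\mathfrak F_0)$, we obtain $A_0+\frac TJ\Lambda'\succeq\frac1{4J}(I+\Lambda^\sigma_{\rm off}+T\Lambda)$. Consequently
$$W_N\big(A_0+\tfrac TJ\Lambda'\big)\le16\sqrt{8J/\beta}+\frac{17}\gamma\sqrt{\frac{D+p}\lambda}\le\frac{c_0}2.$$
By Lemma C.4, Design uses at most $90T/J$ episodes and returns $A$ with $W_N(A)\le4c_0$.

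**Accuracy of a phase.** An episode and its replay have the same conditional expected covariance, so (3) applies to them. The warm-up replay has unweighted covariance at least $(4H^2\lambda-3b^2)I$, and hence weighted covariance at least $\lambda I$. Adding the replay of Design and the fold $\mathfrak F_\ell$ gives
$$\Lambda(\mathfrak D_\ell)\succeq\lambda I+\tfrac13(A-\lambda I)-6b^2I\succeq A/3.$$
Thus $\mathfrak D_\ell$ is regular, and $W_{|\cdot|_t}(\Lambda(\mathfrak D_\ell))\le8\sqrt3\,c_0\le14c_0$. By Lemmas A.3(2) and B.4, it is $t$-accurate.

**Output.** By induction, $\mathfrak D_L$ is $2^{-L}$-accurate. By Lemma B.1, the output $\hat\pi$ is optimal for a reward vector $\theta+e$ with $|e|_{2^{-L}}\le1/8$. Therefore
$$\Delta_{\hat\pi}\le\langle\phi_{\hat\pi}-\phi_{\pi^\star},e\rangle\le(\Delta_{\hat\pi}+2\epsilon)/8,$$
which gives $\Delta_{\hat\pi}\le\epsilon$. Including replays, the run uses at most
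$$(L+1)T_0+180\,\frac LJ\,\big(T_p(\epsilon;CJ)+1\big)\tag{5}$$
episodes. We excluded $O(\bar T+L)$ events of probability $\delta_0$ and $L$ events of probability $e^{-p}$, for a total of at most $\delta$.

**Doubling.** With probability at least $1-\delta$, these conclusions hold for all runs. Let $B_i$ be the bound (5) for run $i$. It is nondecreasing in $i$. By Proposition 3(ii), it is polynomial in $i$, $d$, $H$, $1/\epsilon$, $1/\lambda^\star_{\min}$, $\log(1+T_{\rm off})$ and $\log(1/\delta)$.

Hence the first $i$ with $B_i<2^i$ is $O(\iota)$. That run cannot abort, and the total number of episodes is at most $2^i+B_i\le3B_i$. In that run $b^2\le C(dH\iota+\log\frac1\delta)$, which gives both sample bounds.

**Time.** In independent mode, $3^p=\mathrm{poly}(\iota/\delta)$. By Lemma B.2, an evaluation of $\hat N$ takes $O(\tau^{-1}\log(2H/\epsilon))$ value iterations. Each Collect call uses at least one episode, so there are polynomially many calls. Thus every step takes polynomial time. ∎

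*Proof of Proposition 3.* Write $A=I+\Lambda^\sigma_{\rm off}+T\Lambda$, which is block diagonal.

(i) Cauchy–Schwarz and Lemma A.3(3) give
$$W_{|\cdot|_\Pi}(A)^2\le(D+p)\sup_{\pi\in\Pi}\frac{\sum_h\|\phi_{\pi,h}\|^2_{A_h^{-1}}}{(\Delta_\pi\vee\epsilon)^2}.$$
For each $h$, take a budget $T_h$ and a design $\Lambda^{(h)}\in\Omega_h$ approaching the infima in the definition of $T^h_{\rm o2o}$. Mix the designs in proportion to $T_h$, and put $T=\sum_hT_h$. Then $A_h\succeq(T_h\Lambda^{(h)}+\Lambda^h_{\rm off})/H^2$. Summing over $h$ proves the claim.

(ii) We have $|\langle\phi_\pi,A^{-1/2}g\rangle|\le\max_h\|g_h\|_2\sum_h\|\phi_{\pi,h}\|_{A_h^{-1}}$. The maximum has $L^p$ norm at most $C\sqrt{d+p+\log H}$. Features outside the subspaces contribute at most $H^2\sqrt\varrho$ to the sum.

Let $\Lambda^{\rm on}_\pi$ be the part of the $\sigma$-weighted covariance of $\pi$ that comes from features inside the subspaces. Choose the mixture $\Lambda^{\rm on}$ that maximizes $\log\det(I+T\Lambda^{\rm on})$, passing to a limit if needed. First-order optimality gives $T\,\mathrm{tr}((I+T\Lambda^{\rm on})^{-1}\Lambda_\pi^{\rm on})\le kH$ for all $\pi$. By Cauchy–Schwarz, these features contribute at most $(\mathbb E_\pi\sum_h\sigma_h^2)^{1/2}(kH/T)^{1/2}$.

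Finally, $0\le P_hV^\star_{h+1}\le V_h^\star\le H$, so telescoping gives
$$\mathbb E_\pi\sum_h(\sigma_h^2-1)\le\mathbb E_\pi\sum_h\big[(V_h^\star)^2-(P_hV^\star_{h+1})^2\big]\le2H\,\mathbb E_\pi\sum_h\big[V_h^\star-P_hV^\star_{h+1}\big]\le2H^2.\qquad∎$$

## C Online Experiment Design

**Lemma C.1.** *If $R$ has optimal value $v>0$ and $y\ge\kappa$, then with probability at least $1-2\delta_0$, Collect$(R,y)$ uses at most $16y/v$ episodes. A completed call collects reward in $[y,2y]$.*

*Proof.* The overshoot is at most $H\le y$. We may assume $16y/v\le\bar T$. Let $K$ be the power of two in $[4y/v,8y/v)$. By Proposition A.1 and the choice of $\kappa$, the policies of the length-$K$ run have total value at least $3vK/4\ge3y$. By the scalar case of Lemma A.2, they collect at least $3y/2-2Hb^2\ge y$. So the call halts within $2K$ episodes. ∎

Now fix a norm $N$ and write $W=W_N$. For $A\succ0$, let
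$$f(g)=N(A^{-1/2}g)^p,\qquad M=\frac{\mathbb E[f(g)(gg^\top-I)]}{p\,\mathbb Ef(g)}.$$
The next lemma shows that if some design substantially reduces the width, then the same design is a direction of rapid local descent.

**Lemma C.2.** *$M\succeq0$ and $\mathrm{tr}\,M=1$. For $\Gamma\succeq0$ and $B=A^{-1/2}\Gamma A^{-1/2}$,*
$$\mathrm{tr}(MB)\ge\frac{W(A)^2}{W(A+\Gamma)^2}-1,\tag{6}$$
$$\log\frac{W(A+\Gamma)}{W(A)}\le-\tfrac12\mathrm{tr}(MB)+(D+p+2)^2(\mathrm{tr}\,B)^2.\tag{7}$$

*Proof.* The function $f$ is convex and $p$-homogeneous. Gaussian integration by parts gives $M=\mathbb E[\nabla f(g)g^\top]/(p\,\mathbb Ef)$, and Euler's identity gives $\mathrm{tr}\,M=1$. For a unit vector $u$, condition on the component of $g$ orthogonal to $u$. Then $\langle\nabla f,u\rangle$ is nondecreasing in $\langle g,u\rangle$, so $u^\top Mu\ge0$.

We have $\langle\nabla f(g),y\rangle\le pf(g)^{1-1/p}f(y)^{1/p}$. Take $y=(I+B)^{-1/2}g$, and note that $A^{-1/2}y\sim\mathcal N(0,(A+\Gamma)^{-1})$. Hölder's inequality yields
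$$\mathrm{tr}\big(M(I+B)^{-1/2}\big)\le W(A+\Gamma)/W(A).$$
In an eigenbasis of $B$, the diagonal of $M$ is a probability vector. By Jensen's inequality, the left side is at least $(1+\mathrm{tr}(MB))^{-1/2}$. This proves (6).

Let $\tilde{\mathbb E}$ be expectation under the Gaussian law reweighted by $f/\mathbb Ef$. Then $\tilde{\mathbb E}gg^\top=I+pM$, and polar coordinates give $\tilde{\mathbb E}\|g\|_2^4=(D+p)(D+p+2)$. A change of density gives
$$\frac{W(A+\Gamma)^p}{W(A)^p}=\det(I+B)^{1/2}\,\tilde{\mathbb E}e^{-g^\top Bg/2}.$$
Take logarithms, and use $\log\det(I+B)\le\mathrm{tr}\,B$ and $e^{-z}\le1-z+z^2/2$ for $z\ge0$. This proves (7). ∎

**Lemma C.3.** *Suppose $e^{-4\tau}N\le\hat N\le e^{4\tau}N$. In each iteration of Design, with probability at least $1-\delta_0$, we have $\hat W/W(A)\in[\frac12,2]$ and $\|\hat M-M\|_{\rm op}\le\nu$.*

*Proof.* First suppose $\hat N=N$. Lemma A.3(3) gives $\mathbb Ef^2\le3^p(\mathbb Ef)^2$, and polar coordinates give $\mathbb E[f^2\|g\|_2^4]=(D+2p)(D+2p+2)\mathbb Ef^2$. By Chebyshev's inequality, with probability at least $1-\delta_0$, the sample means of $f$ and $fgg^\top$ have error at most $\nu\,\mathbb Ef/20$, the latter in Frobenius norm. Their ratio is then within $p\nu/2$ of $I+pM$ and has norm at most $2p$.

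Replacing $N$ by $\hat N$ changes this ratio by a factor between $e^{-8\tau p}$ and $e^{8\tau p}$ in the semidefinite order. The change has norm at most $32\tau p^2=p\nu/2$. It changes $\hat W$ by a factor of at most $e^{4\tau}$. ∎

**Lemma C.4.** *Let $\hat N$ be as above and $A_0\succeq\lambda I$. Suppose that $W(A_0+T\Lambda)\le c_0/2$ for some $T>0$, where $\Lambda$ is the expected $\omega$-weighted covariance of a mixture of policies. On the events of Lemmas C.1 and C.3, Design$(\hat N,A_0)$ uses at most $90T$ episodes. Unless the run aborts, it returns $A$ with $W(A)\le4c_0$.*

*Proof.* The bound on $W(A)$ follows from the stopping rule. Let $A_k$ be the iterates, put $W_k=W(A_k)$, and let $K$ be the last iteration that calls Collect. If there is none, we are done. Otherwise $W_k>c_0$ for all $k\le K$.

In each iteration, $M+\nu I\preceq\hat M+2\nu I\preceq M+3\nu I\preceq2I$, so $R\in[0,1]$. Put $\alpha=2\kappa/\lambda$. For a completed batch with covariance $\Gamma$, let $B=A_k^{-1/2}\Gamma A_k^{-1/2}$. Then $\mathrm{tr}((\hat M+2\nu I)B)\in[\alpha,2\alpha]$, so
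$$\mathrm{tr}\,B\le2\alpha/\nu,\qquad\mathrm{tr}(MB)\ge\alpha-3\nu\,\mathrm{tr}\,B.$$
Since $\lambda$ is large, $(D+p+2)^2\,\mathrm{tr}\,B\le\nu/2$. In particular $B\preceq I$, so $\mathrm{tr}\,B\le2\log\det(I+B)$. By (7),
$$\log\frac{W_{k+1}}{W_k}\le-\frac\alpha2+4\nu\log\frac{\det A_{k+1}}{\det A_k}.$$
The determinant terms sum to at most $4\nu D\log(1+\bar T)\le1$. Summing from $k$ to $K-1$ therefore gives
$$W_k\ge c_0\exp\big((K-k)\alpha/2-1\big).$$

Now apply (6) with $\Gamma=T\Lambda$, using $W(A_k+T\Lambda)\le c_0/2$. The reward in iteration $k$ has optimal value at least
$$\frac\lambda2\mathrm{tr}(G\Lambda)\ge\frac\lambda{2T}\Big(\frac{4W_k^2}{c_0^2}-1\Big)\ge\frac{3\lambda W_k^2}{2Tc_0^2}.$$
By Lemma C.1, this iteration uses at most $6\alpha T(c_0/W_k)^2$ episodes. Since $\alpha\le1$, the total is at most
$$6e^2\alpha T\sum_{j\ge0}e^{-j\alpha}\le90T.\qquad∎$$

## D Lower Bounds

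In both constructions, each feature is a probability vector over $d$ *atoms*, which we identify with the standard basis. At each step, an atom has a next-state law and a mean reward in $[0,1]$. Any such specification is a linear MDP. Actions can be duplicated to give all states the same action set. Our bounds on $T^h_{\rm o2o}$ hold with the supremum over all policies.

Both proofs end with Assouad's argument. Truncate the algorithm at the claimed budget $K$, and draw a hidden bit vector $z$ uniformly. Suppose that flipping one bit changes the law of the observations by at most $0.02$ in total variation, on average over $z$ and the bit. Then any guess of $z$ has expected error fraction at least $0.49$. If every $\epsilon$-optimal policy yields a guess with expected error fraction at most $0.1$, success with probability $2/3$ is impossible, because $0.1+1/3<0.49$.

### D.1 The Threshold (Theorem 1)

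We adapt the chain of Zhou et al. (2021) by adding noisy "exit" actions, which supply the informative part of the log.

**Construction.** Let $m=d-4$, $\varsigma=960\epsilon/H\le1/4$, $\alpha=\varsigma/(Hm)$, and $z_{h,i}\in\{\pm1\}$. The states are $s_1,\circ,+,-$, and the atoms are $e_\circ,e_+,e_-,e_0,\dots,e_m$.

At step 1 every atom is available as an action, pays zero, and leads uniformly to $\{\circ,+,-\}$. At steps $h\ge2$:

- The atoms $e_\circ,e_+,e_-$ lead to the state of the same name.
- The atom $e_0$ leads to $+$ or $-$ with equal probability.
- For $i\ge1$, the atom $e_i$ leads to $+$ with probability $\frac12+\varsigma z_{h,i}$, and otherwise to $-$.
- Rewards are deterministic. The atom $e_+$ pays $1$, $e_-$ pays $0$, and the others pay $\frac12$.

The states $\pm$ have features $e_\pm$. At $\circ$, for $x\in\{0,1\}^m$, the actions have features
$$\Big(1-\frac1H\Big)v+\frac1{Hm}\sum_i\big(x_ie_i+(1-x_i)e_0\big),$$
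where $v=e_\circ$ (*stay*) or $v=(e_0+e_-)/2$ (*exit*).

Staying with $x=0$ reaches each of $\circ,+,-$ with probability at least $1/12$ at every step $h\ge2$. Every atom is a combination, with polynomially bounded coefficients, of $e_\pm$ and the features with $\|x\|_1\le1$. Hence $\lambda^\star_{\min}\ge1/\mathrm{poly}(d,H)$.

**The log.** Let $n_0=\lceil c_1/\alpha^2\rceil$ for a small constant $c_1$. At step 1, sample each atom $n_0$ times. At each later step, take $n_0$ samples from each of $+$, $-$ and $(\text{stay},0)$.

By the Kiefer–Wolfowitz theorem and rounding up, at most $n_0+d^2$ further exit samples per step give every exit feature $(\Lambda^h_{\rm off})^{-1}$-norm at most $\sqrt{d/n_0}$. Since
$$\phi(\text{stay},x)=\phi(\text{stay},0)+\phi(\text{exit},x)-\phi(\text{exit},0),$$
every $\phi_{\pi,h}$ has squared norm at most $9d/n_0\le\epsilon^2/(c\,dH^4)$. Thus $T^h_{\rm o2o}(\epsilon;c\,dH^4)=0$.

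**Information.** Flipping $z_{h,i}$ moves probability at most $2\alpha$ between $+$ and $-$ at step $h$. Both outcomes have probability at least $1/4$ under exit and at least $1/(4H)$ under stay. Samples with $x=0$ carry no information. The total KL divergence is therefore at most $32\alpha^2(n_0+d^2+HK)$. This is below $10^{-4}$ when $K\le c\,d^2H^3/\epsilon^2$ and $c,c_1$ are small, so Pinsker's inequality gives the required total variation bound.

**Decoding.** For $2\le h\le H/2$, the optimal action at $\circ$ is to stay with $x_i=\mathbf 1\{z_{h,i}=1\}$. Each wrong bit costs $\alpha(H-h)\ge\alpha H/2$. Exiting costs at least a further $H/16$, because $V^\star_{h+1}(\circ)\ge(H-h)/2$.

An $\epsilon$-optimal policy therefore exits during these steps with probability at most $16\epsilon/H\le1/12$. It is at $\circ$ at each of them with probability at least $\frac13-\frac16-\frac1{12}=\frac1{12}$. There are at least $H/4$ such steps. By the performance difference identity, sampling its actions at $\circ$ guesses the corresponding bits with expected error fraction at most $96\epsilon/(\alpha mH^2)=0.1$. Assouad's argument, applied to these bits, completes the proof. ∎

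### D.2 Explorability (Theorem 5)

**Construction.** Let $q=k^3$, $m=qk$ and $\varsigma=40\epsilon$. The hidden parameters are $y\in[k]^q$ and $z\in\{0,1\}^m$. The atoms are $e_\star,e_0,\dots,e_m$. At step 1 we index the last $m$ atoms by $(j,i)\in[q]\times[k]$, and set $e_{(j,0)}=e_0$.

At step 1, the *safe* action has feature $e_\star$. It pays $1$ and leads to a *common* state. A *key* $a\in\{0,\dots,k\}^q$ has feature $\frac1q\sum_je_{(j,a_j)}$. It pays $0$, and leads to a *rare* state with probability
$$\frac{\epsilon^2}2\Big(\frac1k+\frac{\#\{j:a_j=y_j\}}q\Big),$$
and otherwise to the common state. This probability is linear in the feature.

At step 2, rewards are Bernoulli, with atom means $0$ for $e_\star$, $\frac12$ for $e_0$, and $z_i$ for $e_i$. All atoms lead to a terminal state. The rare state offers every atom as an action. The common state offers, for $x\in\{0,1\}^m$, the feature
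$$(1-\varsigma)e_0+\frac\varsigma m\sum_i\big(x_ie_i+(1-x_i)e_0\big).$$

**Coverage.** At step 1, play uniformly over the safe action and the keys with at most one nonzero entry. Each atom is a combination of these $d$ features with coefficients of total size at most $2q$. So the covariance is at least $I/(4q^2d^2)\succeq I/(4d^4)$. At step 2, the key $y$ followed by a uniform atom gives covariance at least $\epsilon^2I/(2d)$. As $\epsilon\le d^{-2}$, we get $\lambda^\star_{\min}\ge\epsilon^2/(2d)$.

Mix each of these designs equally with the policy that plays safe and then $x=0$. This gives
$$\Lambda_1\succeq\tfrac12e_\star e_\star^\top+\frac I{8d^4},\qquad\Lambda_2\succeq\tfrac12e_0e_0^\top+\frac{\epsilon^2I}{4d}.$$
A policy that plays keys with probability $t$ has $\Delta_\pi\ge t/2$. Hence
$$\frac{\|\phi_{\pi,1}\|_{\Lambda_1^{-1}}}{\Delta_\pi\vee\epsilon}\le\frac{\sqrt2}\epsilon+2\sqrt8\,d^2\le\frac8\epsilon.$$
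The component of $\phi_{\pi,2}$ orthogonal to $e_0$ has norm at most $\varsigma/\sqrt m+\epsilon^2$, so $\|\phi_{\pi,2}\|_{\Lambda_2^{-1}}\le C$. It follows that $\sum_hT^h_{\rm o2o}(\epsilon;\beta)\le C\beta/\epsilon^2$.

**Few rare visits.** Let $K\le ck^5/\epsilon^2$, and note that $k^5\asymp d^{5/4}$. Draw $y$ uniformly. Let $X_j$ be the number of episodes that use a key with $a_j=y_j$, divided by $K$.

Let $P$ be the true law. Let $Q$ be the law when a match in coordinate $j$ no longer raises the probability of the rare state, so that $Q$ does not depend on $y_j$. An episode contributes to $\mathrm{KL}(P\|Q)$ only when $a_j=y_j$, and then contributes at most $\epsilon^2k/q^2=\epsilon^2/k^5$. The Donsker–Varadhan inequality gives
$$\mathbb E_PX_j\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^{X_j}\le c\,\mathbb E_PX_j+2\,\mathbb E_QX_j.$$
The average of $\mathbb E_QX_j$ over $y_j$ is at most $1/k$. So for $c\le1/2$, the average of $\mathbb E_PX_j$ is at most $4/k$. The expected number of rare visits is therefore at most $5K\epsilon^2/(2k)\le m/100$, for small $c$.

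**Information and decoding.** Flip $z_i$ first in the rewards of the rare state, and then in those of the common state. The first change has total variation at most the probability of ever playing $e_i$ at the rare state. This averages at most $0.01$ over $i$, $y$ and $z$. The second has KL divergence at most $6K\varsigma^2/m^2$, and hence total variation at most $0.01$ for small $c$.

An $\epsilon$-optimal policy reaches the common state with probability at least $1/2$. There, each coordinate with $x_i\ne z_i$ costs $\varsigma/(2m)$. Its action therefore guesses $z$ with expected error fraction at most $4\epsilon/\varsigma=0.1$. Assouad's argument completes the proof. ∎
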